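# Stochastic Subgradient Algorithms with Near-Optimal Link Load for Strongly Convex Optimization over Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nodes that minimize a strongly convex, nonsmooth sum of functions on $\mathbb R^p$ in $T$ rounds, with one stochastic subgradient per node and round. Vanli, Sayin and Kozat obtained the error $O(N\sqrt N/((1-\sigma)T))$, where $1-\sigma$ is the spectral gap, by sending $T$ real vectors over every link. We allow each link only $Bp$ bits in total. On every connected graph, for $T\ge N^2$ and $B$ at least polylogarithmic in $N$, we obtain the error $O(N/T)+\tilde O(N\Lambda^2/B^2)$, where $\Lambda$ is an explicit isoperimetric parameter. In high dimension, we prove that no algorithm improves on this by more than logarithmic factors, however it encodes its messages. The optimal rate $N/T$ therefore costs $\tilde\Theta(p\Lambda\sqrt T)$ bits on the busiest link. This is $p\sqrt T$ on a circle, and $p\sqrt{T/N}$ on a star, a square grid or a bounded-degree expander.

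**Index Terms:** Distributed processing, convex optimization, communication complexity, variance reduction, isoperimetry.

## I. Introduction

In a network of battery-powered agents, the most heavily used link limits how long a computation can run. A distributed optimization method should therefore be judged both by its convergence rate and by the number of bits that each link carries.

In [1], Vanli, Sayin and Kozat combine diffusion with a weighted average of stochastic subgradient iterates. For a sum $f$ of $N$ costs that are $\lambda$-strongly convex, with oracle second moments at most $G^2$, their Theorem 1 gives

$$
\mathbb E f(\hat w)-f(w^*)\le \frac{4NG^2}{\lambda(T+1)}\Big(3+\frac{8\sigma\sqrt N}{1-\sigma}\Big) \tag{1}
$$

at every node. Here $\sigma$ is the second singular value of the mixing matrix, and every link carries $T$ real vectors. We remove the network factor from (1) and determine, up to logarithms, the least link load at which this is possible. The answer is governed by

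$$
\Lambda^2=\max\ \sum_j\Big(\frac{|S_j|}{N\,|\partial S_j|}\Big)^2. \tag{2}
$$

The maximum is over families of disjoint nonempty node sets with $|S_j|\le N/2$, and $\partial S$ is the set of links leaving $S$.

The closest algorithms are of sliding type. In [2], the authors reach the rate $1/T$ with $O(\sqrt T)$ exchanges of real vectors, where the constants depend on the network. Optimal numbers of exchanges in terms of the spectral gap are studied in [3], [4], and [5] allows prescribed exchange rates that differ between agents. With exact proximal oracles, finite-sum methods save a factor $\sqrt N$ per function [6], which corresponds to a star. In [7], the time complexity of smooth nonconvex problems under bandwidth constraints is characterized by minimum cuts, for a restricted class of methods. Our algorithm sends about $\Lambda\sqrt T$ quantized vectors per link. The parameter $\Lambda$ is at most the inverse of the minimum cut, and is smaller by a factor of order $\sqrt N$ even on a planar grid.

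For unrestricted protocols, the bit lower bounds of [8], [9] are logarithmic in the accuracy, and [10] treats regression and linear programming. The polynomial lower bounds of [3], [4], [11], [12] restrict how iterates are formed. Our lower bound is polynomial in the accuracy, has no such restriction, and applies to each graph separately.

Our contributions are the following.

1. We give an algorithm with error $O(N/T)+\tilde O(N\Lambda^2/B^2)$ for $T\ge N^2$, using $Bp$ bits per link (Theorem 1).
2. We prove a lower bound that matches it up to logarithms on every connected graph, in high dimension (Theorem 2).
3. We give a variant whose guarantee is at least as good as (1), up to an absolute constant, for every $T$.

Section II describes the problem, and Section III proves the two theorems. Section IV treats short horizons, Section V evaluates $\Lambda$ for common topologies, and Section VI concludes.

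## II. Problem Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_{\mathcal W}$ for the projection onto $\mathcal W$. The symbol $\log$ has base two, and relative entropies are in nats. The letters $C,c$ denote positive absolute constants that may change between lines. A tilde on $O$ or $\Theta$ hides powers of $\log(NBT)$.

### B. System Overview

The network is a connected undirected graph with $N\ge2$ nodes and diameter $D$. Node $i$ has a convex cost $f_i$ on a closed convex set $\mathcal W\subset\mathbb R^p$. Put $f=\sum_if_i$ and $F=f/N$. We assume that $F$ is $\lambda$-strongly convex, with minimizer $w^*$. Unlike [1], we do not require this of each $f_i$.

At $w\in\mathcal W$, the oracle of node $i$ uses fresh randomness to return a vector $\hat g$. Its mean is a subgradient of $f_i$ at $w$, and $\mathbb E\|\hat g\|^2\le G^2$. Hence each $f_i$ is $G$-Lipschitz, and

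$$
R:=\operatorname{diam}\mathcal W\le \frac{2G}{\lambda},\qquad \frac\lambda2\|w-w^*\|^2\le F(w)-F(w^*)\le\frac{2G^2}{\lambda}. \tag{3}
$$

In each of $T$ rounds, every node may call its oracle once and then send bit strings to its neighbors. **Over the whole run, each link may carry at most $Bp$ bits.** At the end, every node outputs a point of $\mathcal W$. The nodes know the graph, $\mathcal W$, $\lambda$, $T$ and $B$, and they share a random seed. Local computation is unrestricted.

## III. Main Results

We first present the algorithm and prove its guarantee through Lemmas 1–4. We then prove the lower bound through Lemmas 5–7.

The nodes use their oracles only in the following routine, $\mathrm{LOC}_i(x,\mu,K)$, where $x\in\mathcal W$. Set $u_0=x$. For $t=1,\dots,K$, obtain $\hat g_t$ from oracle $i$ at $u_{t-1}$, and set

$$
\bar g_t=\frac{2}{t(t+1)}\sum_{s\le t}s\,\hat g_s,\qquad u_t=\Pi_{\mathcal W}(x-\mu\bar g_t).
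$$

Return $(x-u_K)/\mu$. This approximates the gradient of the Moreau envelope

$$
\phi_i(x)=\min_{u\in\mathcal W}\Big\{f_i(u)+\frac{\|u-x\|^2}{2\mu}\Big\}.
$$

Let $q$ be a positive probability vector on the nodes, to be chosen in Lemma 3, and put $\chi=\sum_i(N^2q_i)^{-1}\ge1$. The algorithm runs stages $J=1,2,\dots$, each starting from the output of the previous one. Stage $J$ uses

$$
K=2^J,\quad \gamma=\frac K{32},\quad \eta=\frac{32}{\lambda K},\quad \mu=\frac{2^{15}}{\lambda K^2},\quad \mu_i=\mu\Big(1+\frac1{\chi Nq_i}\Big).
$$

The letter $\ell$ ranges over $1,2,4,\dots,K$, and $\ell(t)$ is the largest power of two dividing $t$. Put $\omega_1=1$ and $\omega_\ell=1/J$ for $\ell\ge2$. Thus $\sum_\ell\omega_\ell=2$ and $\frac1N\sum_i\mu_i=2\mu$.

---

**Algorithm 1: Multiscale Sampling (stage $J$, input $x_0\in\mathcal W$)**

Write $g_{t,i}=\mathrm{LOC}_i(x_t,\mu_i,K)$. Node $i$ computes this vector when it is first requested, and stores it.

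Set $z_0=x_0$ and $\tilde g_{-1}=\tilde g_0=\frac1N\sum_ig_{0,i}$. For $t=1,\dots,K$:

1. Set $z_t=\arg\min_{z\in\mathcal W}\big\{\langle2\tilde g_{t-1}-\tilde g_{t-2},z\rangle+\frac1{2\eta}\sum_{\ell\mid t}\omega_\ell\|z-z_{t-\ell}\|^2\big\}$.
2. Define $x_t$ by $z_t-x_t=\gamma\sum_{\ell\mid t}\omega_\ell(x_t-x_{t-\ell})$. It is a convex combination of points of $\mathcal W$.
3. Draw $M_t=\lceil\chi J^4\ell(t)^2\rceil$ nodes independently from $q$. Summing over the draws, set

$$
\tilde g_t=\tilde g_{t-\ell(t)}+\frac1{M_t}\sum_{i\text{ drawn}}\frac{g_{t,i}-g_{t-\ell(t),i}}{Nq_i}.
$$

Output $x_{t^*}$, where $t^*$ is uniform on $\{1,\dots,K\}$.

---

The weights in LOC are those of [1], [13], and subgradient evaluation of a Moreau envelope appears in [14]. Algorithm 1 also draws on nested variance reduction [15], anchored momentum [16], gradient extrapolation [17] and proximal terms at several time scales [5]. The combination is designed so that about $\ell^2$ nodes are contacted once every $\ell$ iterations. We will see that contacting them loads each link by about $\Lambda\ell$, so all time scales cost the same.

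**Lemma 1.** *For $x,x'\in\mathcal W$, the vector $g=\mathrm{LOC}_i(x,\mu,K)$ satisfies*

$$
\mathbb E\langle g,x-x'\rangle\ge\phi_i(x)-\phi_i(x')+\frac\mu2\,\mathbb E\|g-\nabla\phi_i(x')\|^2-\frac{16\mu G^2}{K}. \tag{4}
$$

Apart from its last term, this is the inequality satisfied by the exact gradient.

**Proof.** Put $\psi(u)=\|u-x\|^2/(2\mu)$ and

$$
h_t(u)=f_i(u_{t-1})+\langle\hat g_t,u-u_{t-1}\rangle+\psi(u).
$$

The point $u_t$ minimizes $\sum_{s\le t}sh_s$ over $\mathcal W$. By induction and then strong convexity, every $v\in\mathcal W$ satisfies

$$
\sum_tth_t(u_t)\le\sum_tth_t(u_K)\le\sum_tt\Big(h_t(v)-\frac{\|v-u_K\|^2}{2\mu}\Big).
$$

With $\bar g_0=0$, we have $\|u_t-u_{t-1}\|\le\frac{2\mu}{t+1}\|\hat g_t-\bar g_{t-1}\|$, whose $L^2$ norm is at most $4\mu G/(t+1)$. Therefore

$$
\mathbb Eh_t(u_t)\ge\phi_i(x)-\mathbb E\big[(G+\|\hat g_t\|)\|u_t-u_{t-1}\|\big]\ge\phi_i(x)-\frac{8\mu G^2}{t+1}.
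$$

Also $\mathbb Eh_t(v)\le f_i(v)+\psi(v)$. Dividing by $\sum_tt$ and substituting $u_K=x-\mu g$ gives

$$
\phi_i(x)\le f_i(v)+\mathbb E\Big[\langle g,x-v\rangle-\frac\mu2\|g\|^2\Big]+\frac{16\mu G^2}K.
$$

Take $v=x'-\mu\nabla\phi_i(x')$, the minimizer defining $\phi_i(x')$. Then $f_i(v)=\phi_i(x')-\frac\mu2\|\nabla\phi_i(x')\|^2$, and (4) follows. $\square$

**Lemma 2.** *A stage of Algorithm 1 satisfies*

$$
\mathbb EF(x_{t^*})-F(w^*)\le\frac18\big(F(x_0)-F(w^*)\big)+\frac{CG^2}{\lambda K^2}. \tag{5}
$$

*This remains true when every transmitted vector is rounded to $O(p\log(NK))$ bits.*

A sampling error made at scale $\ell$ persists for $\ell$ iterations. The terms at lag $\ell$ in Steps 1 and 2 pay for it.

**Proof.** We first ignore rounding. Since the oracles use fresh randomness, we may suppose that every $g_{t,i}$ is generated as soon as $x_t$ is known. Let $\phi_i$ have parameter $\mu_i$, and put $\phi=\frac1N\sum_i\phi_i$ and $g_t=\frac1N\sum_ig_{t,i}$. The Lipschitz property gives $F-\mu G^2\le\phi\le F$ on $\mathcal W$. Define

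$$
\mathcal D(v)=\sum_{t=1}^K\sum_{\ell\mid t}\omega_\ell\|v_t-v_{t-\ell}\|^2,\qquad 
\mathcal E=\frac1N\sum_i\mu_i\,\mathbb E\mathcal D(g_{\cdot,i}).
$$

We bound $\Gamma=\mathbb E\sum_{t=1}^K\langle g_t,z_t-w^*\rangle$ from both sides.

*Lower bound on $\Gamma$.* Put $\epsilon_i=16\mu_iG^2/K$. Taking $x=x'=x_s$ in (4) gives $\frac{\mu_i}2\mathbb E\|g_{s,i}-\nabla\phi_i(x_s)\|^2\le\epsilon_i$. Hence, for $s<t$, (4) implies

$$
\mathbb E\langle g_{t,i},x_t-x_s\rangle\ge\mathbb E\Big[\phi_i(x_t)-\phi_i(x_s)+\frac{\mu_i}4\|g_{t,i}-g_{s,i}\|^2\Big]-2\epsilon_i.
$$

By Step 2, $z_t-w^*=x_t-w^*+\gamma\sum_{\ell\mid t}\omega_\ell(x_t-x_{t-\ell})$. Apply (4) to the first difference and the last display to the others. Each scale telescopes, so

$$
\Gamma\ge\mathbb E\sum_t\big(\phi(x_t)-\phi(w^*)\big)+2\gamma\,\mathbb E\big(\phi(x_K)-\phi(x_0)\big)+\frac\gamma4\mathcal E-32(1+4\gamma)\mu G^2. \tag{6}
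$$

*Sampling errors.* Let $\xi_s$ be the sample mean in Step 3 of iteration $s$, minus $g_s-g_{s-\ell(s)}$. It has mean zero given everything that precedes those draws, including $z_s$. The binary expansion of $t$ gives

$$
\tilde g_t-g_t=\sum_{s:\ s\le t<s+\ell(s)}\xi_s. \tag{7}
$$

We have $\mathbb E\|\xi_s\|^2\le M_s^{-1}\sum_i(N^2q_i)^{-1}\mathbb E\|g_{s,i}-g_{s-\ell(s),i}\|^2$. Since $(N^2q_i)^{-1}\le\chi\mu_i/(N\mu)$ and $\omega_\ell\ge1/J$,

$$
J^3\sum_s\ell(s)^2\,\mathbb E\|\xi_s\|^2\le\mathcal E/\mu. \tag{8}
$$

Put $d_t=\tilde g_t-\tilde g_{t-1}$, so that $d_0=0$. The $\xi_s$ are orthogonal in $L^2$, and each occurs in at most two of the $d_t$. Thus

$$
\sum_t\mathbb E\|d_t\|^2\le2\sum_t\mathbb E\|g_t-g_{t-1}\|^2+4\sum_s\mathbb E\|\xi_s\|^2\le6\mathcal E/\mu. \tag{9}
$$

*Upper bound on $\Gamma$.* Decompose

$$
g_t=(2\tilde g_{t-1}-\tilde g_{t-2})+(d_t-d_{t-1})-(\tilde g_t-g_t).
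$$

For the first part, the optimality condition of Step 1 telescopes at each scale:

$$
\sum_t\langle2\tilde g_{t-1}-\tilde g_{t-2},z_t-w^*\rangle\le\frac{\|x_0-w^*\|^2-\|z_K-w^*\|^2}\eta-\frac{\mathcal D(z)}{2\eta}.
$$

For the second part, summation by parts and Young's inequality give

$$
\sum_t\langle d_t-d_{t-1},z_t-w^*\rangle\le\frac{\|z_K-w^*\|^2+\mathcal D(z)}{4\eta}+\eta\sum_t\|d_t\|^2.
$$

For the third part, use (7) and $\mathbb E\langle\xi_s,z_t-w^*\rangle=\mathbb E\langle\xi_s,z_t-z_s\rangle$. Let $\mathcal D_s$ be the part of $\mathcal D(z)$ with $s<t<s+\ell(s)$. From such a $t$, at most $J$ steps $t\mapsto t-\ell(t)$ lead to $s$. Hence $\|z_t-z_s\|^2\le J^2\mathcal D_s$ and $\sum_s\mathcal D_s\le J\mathcal D(z)$. The third part therefore contributes at most the expectation of

$$
\sum_s\ell(s)J\|\xi_s\|\sqrt{\mathcal D_s}\le\frac{\mathcal D(z)}{4\eta}+\eta J^3\sum_s\ell(s)^2\|\xi_s\|^2.
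$$

Adding the three parts and using (8) and (9), we obtain

$$
\Gamma\le\|x_0-w^*\|^2/\eta+7\eta\mathcal E/\mu. \tag{10}
$$

The parameters satisfy $7\eta/\mu\le\gamma/4$, so $\mathcal E$ drops out of (6) and (10). Replace $\phi$ by $F$, use (3), and divide by $K$. This gives (5) with last term $22\mu G^2$.

*Rounding.* Round each new $z_t$ and $x_t$ to a grid of spacing $\zeta R/\sqrt p$ and project it back onto $\mathcal W$. The grid point is what is transmitted. Each node rounds its contribution to $\tilde g_t$ to a grid of spacing $\zeta\lambda R/\sqrt p$, and these contributions are added exactly.

Since $\|g_{t,i}\|\le R/\mu$ and $(Nq_i)^{-1}\le NM_t$, all gradient estimates and partial sums have norm at most $(NK)^C\lambda R$. Lemma 1 applies at the rounded points. We still define $\xi_s$ from the unrounded contributions, so (8) is unchanged.

Only (7), the equation of Step 2 and the optimality condition of Step 1 are perturbed. In each, a vector moves by at most $(NK)^C\zeta$ times $R$ or $\lambda R$. These vectors enter the proof through inner products and squared norms, so (6) and (10) change by at most $(NK)^C\zeta\lambda R^2$. Taking $\zeta$ to be a large negative power of $NK$ preserves (5). Each transmitted vector then has at most $(NK)^{Cp}$ possible values. $\square$

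We next choose $q$ from the graph.

**Lemma 3.** *There is a positive probability vector $q$ with $\chi\le C\log N$ and*

$$
q(S)\le C\Lambda^2|\partial S|^2\log N\qquad\text{whenever }|S|\le N/2. \tag{11}
$$

In other words, after poorly connected nodes are given less weight, every graph satisfies an isoperimetric inequality of the same form as a planar grid.

**Proof.** Write $\alpha(S)=|S|/N$ and fix an integer $h\ge1$. Start with $U=\emptyset$. While some $S$ with $|S|\le N/2$ satisfies $\alpha(S\setminus U)>2^h\Lambda^2|\partial S|^2$, select it and add it to $U$. Call the final union $U_h$. The selected sets satisfy $2^h\Lambda^2\sum_j|\partial S_j|^2\le\alpha(U_h)$.

Counting links shows that

$$
|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'|.
$$

So if two selected sets meet, we can remove their intersection from one of them without increasing its boundary. Repeating this makes the sets disjoint and preserves their union. After empty sets are discarded, Cauchy–Schwarz and (2) give

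$$
\alpha(U_h)^2\le\Lambda^2\sum_j|\partial S_j|^2\le2^{-h}\alpha(U_h).
$$

Thus $\alpha(U_h)\le2^{-h}$, and $U_h$ is empty for $h=h_0:=\lceil\log N\rceil+1$.

Let $h(i)$ be the first $h$ with $i\notin U_h$, and put $q'_i=2^{-h(i)}/N$. The total mass of $q'$ lies in $[1/4,1/2]$. For $|S|\le N/2$, the stopping rule gives

$$
q'(S)\le\sum_{h\le h_0}2^{-h}\alpha(S\setminus U_h)\le h_0\Lambda^2|\partial S|^2.
$$

At most a fraction $2^{1-h}$ of the nodes have $h(i)=h$, so $\sum_i(N^2q'_i)^{-1}\le2h_0$. Normalizing $q'$ completes the proof. $\square$

**Lemma 4.** *Draw $M$ nodes independently from the vector $q$ of Lemma 3. There is a randomized rule that connects them by a subtree of the network, such that each link is used with probability at most $C\Lambda\sqrt M\log^{3/2}N$.*

The proof passes from distances to congestion, as in [19]. It uses the following theorem of [18]. Every $N$-point metric $d$ admits a random tree metric $d_{\mathcal T}\ge d$ with $\mathbb Ed_{\mathcal T}\le(C\log N)\,d$.

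**Proof.** Put $b=C\Lambda\sqrt{M\log N}$. By (11), a cut with smaller side $S$ separates the sample with probability at most

$$
\min\{1,Mq(S)\}\le\sqrt{Mq(S)}\le b|\partial S|.
$$

By the minimax theorem, it suffices to fix positive link lengths of sum one and to connect the sample with expected length $Cb\log N$. Apply [18] to the shortest-path metric $d$. Join the sampled nodes by shortest paths in a depth-first order of $\mathcal T$, and discard cycles. The length is at most twice the total length of the edges of $\mathcal T$ that separate the sample.

Let $S_a$ be the cut defined by an edge $a$ of $\mathcal T$. Averaged over the sample, the length is at most

$$
2b\sum_{a\in\mathcal T}\operatorname{length}(a)\,|\partial S_a|=2b\sum_{\text{links }ij}d_{\mathcal T}(i,j).
$$

Averaging over $\mathcal T$ gives the bound $Cb\log N$. $\square$

These four lemmas give the convergence guarantee.

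**Theorem 1.** *On every connected graph, for all $p,T\ge1$ and $B\ge C\log^3N$, Algorithm 1 can be run in $T$ rounds with at most $Bp$ bits per link, so that all nodes output the same point $\hat w$ and*

$$
\mathbb Ef(\hat w)-f(w^*)\le\frac{CNG^2}\lambda\Big(\frac1T+\frac{N^2}{T^2}+\frac{\Lambda^2\log^{12}(NB)}{B^2}\Big). \tag{12}
$$

The term $1/T$ carries neither a network factor nor a logarithm. By (3), the mean square deviation $\mathbb E\|\hat w-w^*\|^2$ is at most $2/(\lambda N)$ times the right side of (12).

**Proof.** Run the stages with $K=2,4,\dots,K_*$ from a fixed point of $\mathcal W$, and put $L=\log(NK_*)$. By (3), (5) and induction, the final error in $F$ is at most $CG^2/(\lambda K_*^2)$.

*Implementation.* The initial average and the final broadcast of each stage use a fixed spanning tree. Each iteration has its own leader, drawn independently from $q$. The previous leader hands over the current state along a path given by Lemma 4 with $M=2$.

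After iteration $t$, the state consists of $O(J)$ vectors. These are $(x_s,z_s,\tilde g_s)$ for the indices $s=\ell\lfloor t/\ell\rfloor$, the vector $\tilde g_{t-1}$, and $x_{t^*}$ once it is available.

The leader is connected to the $M_t$ sampled nodes by Lemma 4. It sends $x_t$ and $x_{t-\ell(t)}$ down this tree, and the contributions are added on the way back. An iteration takes $O(N+K)$ rounds, so the run takes $O(NK_*+K_*^2)$ rounds.

*Load.* The sampling tree of iteration $t$ uses a given link with probability at most $C\Lambda J^2\ell(t)\log^2N$. Since $\sum_{t\le K}\ell(t)\le2KJ$, the link lies in $O(\Lambda K_*L^5)$ sampling trees in expectation. It lies in $O(\Lambda K_*L^{3/2})$ handover paths in expectation.

The sampling trees are independent, and so are the handover paths of each parity. By the Chernoff and union bounds, with probability at least $1/2$ all these counts are at most six times their means plus $C\log N$. A sampling tree carries $O(1)$ vectors, a handover carries $O(L)$ vectors, and a vector has $O(pL)$ bits. Including the fixed spanning tree, every link then carries at most

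$$
Cp\,(\Lambda K_*L^6+L^3)
$$

bits. This event depends only on the shared seed. The nodes redraw the schedule in advance until it holds, which at most doubles the expected error.

*Choice of $K_*$.* Take the largest power of two not exceeding

$$
c\min\Big\{\sqrt T,\ \frac TN,\ \frac B{\Lambda\log^6(NB)}\Big\}.
$$

Singletons in (2) give $\Lambda\ge N^{-3/2}$, so $L=O(\log(NB))$. Both budgets are then met, and (12) follows. If the displayed quantity is less than two, the initial point already satisfies (12) by (3). $\square$

We now turn to the lower bound. Its main part concerns $m\ge2$ players who hold independent, uniformly random orthogonal projections $P_1,\dots,P_m$ of rank $r$ in $\mathbb R^p$. Fix an integer $k\ge4$ and a unit vector $e$, and put

$$
r=\Big\lfloor\frac{(1-1/k)\,p}m\Big\rfloor,\qquad\tau=\frac rp,\qquad\nu=\frac\tau{1-\tau},\qquad Z_j=\frac{\tau I-P_j}{1-\tau}.
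$$

Then $\mathbb EZ_j=0$, $\|Z_j\|\le1$, $\nu\le2\tau$ and $Z_j^2=\nu I+(\nu-1)Z_j$.

A *word* $\pi$ is a sequence of players in which adjacent letters differ, and $Z_\pi$ is the corresponding matrix product. From now on $p\to\infty$ with all other parameters fixed. We use $o_P$ and $O_P$ for orders in probability.

We use the following concentration property [22, Theorem 5.17]. If $\psi$ is $a$-Lipschitz in Frobenius norm and $P$ is a uniform projection of given rank in $\mathbb R^n$, then $\psi(P)$ is sub-Gaussian with variance proxy $Ca^2/n$. Let $\mathbb E_0$ denote the uniform expectation. By the variational formula for entropy, any law at relative entropy $H$ from the uniform law satisfies

$$
\mathbb E(\psi-\mathbb E_0\psi)^2\le Ca^2(H+1)/n. \tag{13}
$$

**Lemma 5.** *Let the law of one projection $P$ have relative entropy $H$ from the uniform law. Put $X=\mathbb EZ$ and $A=I-X/(2\nu)$. Then*

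$$
A\succeq I/2,\qquad-\ln\det A\le3H/r,\qquad\|X\|_F^2\le24H/p.
$$

The log-determinant will measure how much a player has disclosed.

**Proof.** We have $A=(I+\mathbb EP/\tau)/2$. Thus the eigenvalues $\xi_i$ of $A-I$ lie in $[-1/2,1/(2\tau)]$ and sum to zero. With $\Theta=\sum_i\min\{\xi_i^2,|\xi_i|\}$,

$$
-\ln\det A=\sum_i\big(\xi_i-\ln(1+\xi_i)\big)\le\Theta,\qquad\|X\|_F^2\le8\tau\Theta.
$$

Let $Q$ be $A-I$ with its eigenvalues clipped to $[-1,1]$. Then $\|Q\|_F^2\le\Theta=\operatorname{tr}Q(A-I)$.

Let $Y$ be a standard Gaussian $r\times p$ matrix. The projection $P_Y$ onto its row space is uniform, and $\mathbb E[Y^TY\mid P_Y]=pP_Y$. By Jensen's inequality,

$$
\mathbb E_0e^{\frac p4\operatorname{tr}QP}\le\det(I-Q/2)^{-r/2}\le e^{\frac r4\operatorname{tr}Q+\frac r8\|Q\|_F^2}.
$$

The variational formula now gives $H\ge\frac r2\Theta-\frac r8\Theta$. Hence $\Theta\le3H/r$. $\square$

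Call a product law of $P_1,\dots,P_m$ *clean* if $\operatorname{Var}(u^TZ_jv)\le p^{-1/4}$ for all $j$ and all unit vectors $u,v$. Write $X_j=\mathbb EZ_j$, and let $X_\pi$ be the corresponding product.

**Lemma 6.** *Fix a word $\pi$ and a number $b$. Uniformly over clean product laws with total relative entropy at most $bp$,*

$$
\sup_{\|u\|=1}\mathbb E\langle u,Z_\pi e-X_\pi e\rangle^2\to0.
$$

Thus expectations factor even when a player occurs many times in $\pi$. This is an approximate form of conditional freeness [21].

**Proof.** By telescoping, $Z_\pi e-X_\pi e$ is a sum of $|\pi|$ vectors. Each is the last term of a sequence

$$
h_0=(Z_{j_0}-X_{j_0})y,\qquad h_{i+1}=Z_{j_{i+1}}h_i,\qquad j_{i+1}\ne j_i,
$$

where $y$ is deterministic and $\|y\|\le1$. Let $\mathcal G_i=\sigma(h_0,\dots,h_i)$, with $\mathcal G_{-1}$ trivial, and put

$$
\delta_i=\big\|\mathbb E[h_ih_i^T\mid\mathcal G_{i-1}]\big\|\le4.
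$$

It suffices to prove $\mathbb E\delta_i\to0$. Cleanness gives this for $i=0$.

Condition on $\mathcal G_{i-1}$. Each revealed vector is a function of one projection and the earlier vectors, so the projections remain independent. Let $P$ and $Z$ belong to player $j_{i+1}$. Let $V$ be the span of the vectors to which $Z$ has already been applied and of their images. This space is $P$-invariant and has dimension at most $2|\pi|$.

Under the uniform law conditioned on the same vectors, $P$ is fixed on $V$ and uniform on $V^\perp$. Write $\mathbb E_0$ for this law, and $H$ for the relative entropy of the actual conditional law of $P$ from it. The chain rule gives $\mathbb EH\le bp$.

Let $u$ be a top unit eigenvector of $\mathbb E[h_{i+1}h_{i+1}^T\mid\mathcal G_i]$. Under our conditioning, $(u,h_i)$ is a function of $P_{j_i}$, so it is independent of $Z$. For a deterministic matrix $M$, define

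$$
\psi(M)=\big(\mathbb E[(u^TMh_i)^2\mid\mathcal G_{i-1}]\big)^{1/2}.
$$

This is a seminorm with $\psi(M)\le\sqrt{\delta_i}\,\|M\|_F$.

The component of $h_i$ in $V$ has mean square at most $2|\pi|\delta_i$. For fixed unit vectors $u',v'\in V^\perp$, the variable $u'^TZv'$ has mean and variance $O(1/p)$ under $\mathbb E_0$. Hence $\mathbb E_0\psi(Z)^2=O(\delta_i+1/p)$. Applying (13) on $V^\perp$ gives

$$
\mathbb E[\delta_{i+1}\mid\mathcal G_{i-1}]=\mathbb E[\psi(Z)^2\mid\mathcal G_{i-1}]=O\big(\delta_i(1+H/p)+1/p\big).
$$

If $\mathbb E\delta_i\to0$, the right side is $o_P(1)$. Since $\delta_{i+1}\le4$, we conclude that $\mathbb E\delta_{i+1}\to0$. $\square$

In a *blackboard protocol*, the players write bits that all can read, and the transcript determines who writes next. Put $s_l=\sum_{|\pi|=l}Z_\pi e$.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Fix $\theta\ge1$. Suppose that a deterministic blackboard protocol writes at most $\theta mp$ bits, and that its transcript determines a unit vector $\hat u$. Then, uniformly over protocols,*

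$$
\mathbb P\big(\langle\hat u,s_k\rangle^2\le2^{C_0\theta-k}\big)\ge\tfrac12-o(1).
$$

So learning a direction correlated with $s_k$ takes order $kp$ bits per player. The first step of the proof adapts the clean-up idea of [20].

**Proof.** Given a partial transcript, the projections are independent. Their total relative entropy $H$ is minus the natural logarithm of the probability of that transcript. At a stopping time, $\mathbb EH$ is therefore at most the expected number of bits written. Let $X_j$ and $A_j$ be the matrices of Lemma 5 for these conditional laws. They are martingales.

*Cleaning.* The initial law is clean for large $p$. After each original bit, suppose that its writer $j$ has unit vectors $u,v$ for which $Y=u^TZ_jv$ has conditional variance above $p^{-1/4}$. Choose such a pair by a fixed rule, and let the player write the sign of $Y$ minus its conditional mean. Repeat until the law is clean.

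Since $|Y|\le1$, the covariance of $Y$ with this sign is at least $p^{-1/4}/2$. Each inserted bit thus raises $\sum_j\|X_j\|_F^2$ by at least $p^{-1/2}/4$ in conditional expectation. By Lemma 5, the expected number $n$ of bits inserted up to any fixed time satisfies

$$
np^{-1/2}/4\le24(\theta mp+n)/p.
$$

Hence $n=O(\sqrt p)$. The extended protocol ends almost surely, and $\mathbb EH\le2\theta mp$ for large $p$. Between consecutive clean times, only one player writes.

*Checkpoints.* Define

$$
\Delta(A',A)=\operatorname{tr}A^{-1}(A'-A)-\ln\det A'+\ln\det A.
$$

This equals $\sum_i(\xi_i-\ln(1+\xi_i))$, where the $\xi_i$ are the eigenvalues of $A^{-1/2}(A'-A)A^{-1/2}$. Since $\xi-\ln(1+\xi)\ge\xi^2/(2(2+\xi))$ for $\xi>-1$,

$$
(A'-A)A^{-1}(A'-A)\preceq2\Delta(A',A)\,(A+A'). \tag{14}
$$

Time zero is a checkpoint. Given a checkpoint with matrices $A_j$, put $\kappa_j=64\tau^2\Delta(A'_j,A_j)$, where the $A_j'$ are the later values. The next checkpoint is the first clean time with $\sum_j\kappa_j>1/136$, or else the end. At that time, the $\kappa_j$ of all players other than the last writer sum to at most $1/136$.

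The trace terms have mean zero by optional stopping, and the determinants telescope. By Lemma 5, the sum of the $\kappa_j$ over all players and intervals has mean at most $192\tau^2\,\mathbb EH/r\le384\theta$. With probability at least $1/2$, there are therefore at most $C\theta$ intervals. We study this fixed number of intervals, repeating the final checkpoint if necessary.

*One interval.* Use primes for the later of two checkpoints. Let $U$ be a matrix determined at the earlier one, with $\|U\|_F=O_P(1)$. Since $H=O_P(p)$, Lemma 6 applies at both checkpoints and gives

$$
U(Z_\pi-X_\pi)e=o_P(1),\qquad U(X'_\pi-X_\pi)e=o_P(1). \tag{15}
$$

By Lemma 5, we may take $U=X_j$. Taking instead $U=e^T$ and comparing with time zero shows that, at every checkpoint,

$$
e^TX_\pi e=o_P(1)\qquad\text{for nonempty }\pi. \tag{16}
$$

Let $y_{l,j}$ be the sum of $X_\pi e$ over the words of length $l$ whose leftmost letter is $j$. Let $z_{l,j}$ be the sum over the other words of length $l$. Then $z_{0,j}=e$ and $y_{l+1,j}=X_jz_{l,j}$. By (16),

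$$
z_{l,j}^TX_jz_{l,j}=o_P(1),\qquad\|z_{l,j}\|^2=\sum_{i\ne j}\|y_{l,i}\|^2+o_P(1), \tag{17}
$$

where the second relation is for $l\ge1$.

Put $d=y'_{l+1,j}-y_{l+1,j}$ and $z'=z'_{l,j}$. Relations (15) and (17) give, up to errors $o_P(1)$,

$$
d=(X'_j-X_j)z',\qquad A_j^{-1}d=d,\qquad z'^T(A_j+A'_j)z'=2\|z'\|^2.
$$

Apply (14) to $z'$, using $X_j'-X_j=-2\nu(A_j'-A_j)$. Together with $\|X_j'-X_j\|\le2$, this yields

$$
\|d\|^2\le\min\{4,\kappa_j\}\|z'\|^2+o_P(1). \tag{18}
$$

*Potential.* Put $\Psi_j=\sum_{l=1}^k2^l\|y_{l,j}\|^2$ and $\Psi=1+\sum_j\Psi_j$. By (17) and (18),

$$
\Psi'_j\le2\Psi_j+4\min\{4,\kappa_j\}(\Psi'-\Psi'_j)+o_P(1).
$$

Let $*$ be the last writer. Use this inequality for $*$, and separately sum it over the other players. Up to $o_P(1)$, we get

$$
\Psi'\le2\Psi_*+17(\Psi'-\Psi'_*),\qquad\Psi'-\Psi'_*\le2(\Psi-\Psi_*)+\Psi'/34.
$$

Thus $\Psi'\le68\Psi+o_P(1)$. Initially $\Psi=1$. At the end, (15) with $U=\hat u^T$ and (16) give $\langle\hat u,s_k\rangle^2\le2^{-k}\Psi+o_P(1)$. This proves the bound for every sequence of protocols, and hence uniformly. $\square$

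**Theorem 2.** *Fix a connected graph, $T\ge1$ and $B\ge1$. There is $p_0=p_0(N,T,B)$ such that the following holds when $p\ge p_0$ and $\mathcal W$ is the ball of radius $G/(3\lambda)$. For every algorithm and every node, there are $\lambda$-strongly convex costs for which the output of that node satisfies*

$$
\mathbb Ef(\hat w)-f(w^*)\ge\frac{cNG^2}\lambda\Big(\frac1T+\frac{\Lambda^2}{B^2\log^2N}\Big). \tag{19}
$$

The hard instances have noiseless oracles. The second term remains valid even if every node knows its own cost completely.

**Proof.** By scaling, take $\lambda=1$, $G=3$ and the unit ball. We use random instances, so we may fix the randomness of the algorithm. It suffices to prove each term separately.

*The players.* Take a maximizing family in (2), and group its sets by the dyadic ranges of $|S_j|$ and $|\partial S_j|$. There are $O(\log^2N)$ groups. Keep the one with the largest contribution. If it contains only one set, add the complement of that set. This gives $m\ge2$ disjoint sets with $|S_j|\ge\alpha N$ and $|\partial S_j|\le b$, where

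$$
m\alpha^2/b^2\ge c\Lambda^2/\log^2N. \tag{20}
$$

Let $k=\lceil C_1bB\rceil$, with $C_1\ge2\cdot10^4$ a large absolute constant, and put $\beta=\frac\alpha8\sqrt{m/k}\le1$. Give every node the cost $\frac12\|w\|^2-\beta\langle e,w\rangle$. At the nodes of $S_j$, add $\frac{\alpha N}{|S_j|}\|P_jw\|$. The subgradients have norm at most $3$, and

$$
F(w)=\tfrac12\|w\|^2-\beta\langle e,w\rangle+\alpha\sum_j\|P_jw\|.
$$

The common kernel of the $P_j$ is a uniform subspace of dimension $p-mr\ge p/k$. Projecting $\beta e$ onto it shows that

$$
F(w^*)\le-\beta^2/(2k)+o_P(1). \tag{21}
$$

*Simulation.* Player $j$ simulates $S_j$ and writes every message that leaves it. Everyone can simulate the remaining nodes. This takes at most $mbBp$ bits, plus $o(p)$ bits for the message lengths.

A player who knows $\hat w$ then writes a unit vector $\hat u$ within $1/k$ of its direction, using a net of size at most $(3k)^p$. Lemma 7 applies with $\theta=bB+\log(3k)+1$, and $2^{C_0\theta-k}\le k^{-2}$ when $C_1$ is large. So, with probability at least $1/2-o(1)$,

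$$
|\langle s_k,\hat w\rangle|\le(1+\|s_k\|)\,\|\hat w\|/k. \tag{22}
$$

*The cost of such an output.* Lemma 6 for the uniform law gives $e^TZ_\pi e=o_P(1)$ for nonempty words. Using $Z_j^2=\nu I+(\nu-1)Z_j$ and induction, we obtain

$$
\langle Z_\pi e,Z_{\pi'}e\rangle=\nu^{|\pi|}\,\mathbf 1\{\pi=\pi'\}+o_P(1). \tag{23}
$$

Put $\rho=(m-1)\nu$. For large $p$ we have $1-2/k\le\rho\le1$, so $\rho^{-k}\le16$.

Let $u_{l,j}$ be the sum of $Z_\pi e$ over the words of length $l$ that do not have leftmost letter $j$. Since $P_j=\tau I-(1-\tau)Z_j$,

$$
\sum_jP_ju_{l,j}=\begin{cases}\tau m\,e-(1-\tau)s_1,&l=0,\\(1-\tau)(\rho s_l-s_{l+1}),&l\ge1.\end{cases}
$$

With $v_j=\sum_{l<k}\rho^{-l}u_{l,j}$, these identities telescope to

$$
\tau m\,e=\sum_jP_jv_j+(1-\tau)\rho^{1-k}s_k. \tag{24}
$$

By (23), up to $o_P(1)$,

$$
\|P_jv_j\|^2=\tau\|v_j\|^2=\tau\sum_{l<k}\rho^{-l}\le\frac{16k}m,\qquad\|s_k\|^2=\frac m{m-1}\rho^k\le2.
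$$

Take the inner product of (24) with $\hat w$ and use $\tau m\ge1/2$. On the event (22),

$$
\beta\langle e,\hat w\rangle\le\alpha\sum_j\|P_j\hat w\|+96\beta\|\hat w\|/k+o_P(1).
$$

It follows that

$$
F(\hat w)\ge-4608\beta^2/k^2-o_P(1)\ge-\beta^2/(4k)-o_P(1).
$$

By (21), the expected error in $F$ is at least $c\beta^2/k\ge cm\alpha^2/(bB)^2$ for large $p$. Together with (20), this gives the second term of (19).

*The term $1/T$.* We use the construction of Nemirovski [23]. Let $n=T+1$ and $\delta=1/(8n^2)$, and draw a uniform orthonormal family $a_1,\dots,a_n$. Give every node the cost

$$
F(w)=\tfrac12\|w\|^2+\max_{j\le n}\big(\langle a_j,w\rangle-j\delta\big),
$$

with an oracle that uses the first maximizing index. The point $-\frac1n\sum_ja_j$ shows that $F(w^*)\le-1/(2n)$.

Consider an auxiliary run in which the oracles of round $t$ use only the indices $j\le t$. Its queries in round $t$ depend only on $a_1,\dots,a_{t-1}$, and its output depends only on $a_1,\dots,a_T$. With probability $1-o(1)$, every query $w$ in round $t$ has $|\langle a_j,w\rangle|<\delta/2$ for all $j\ge t$, and the output has $|\langle a_n,\hat w\rangle|<\delta/2$.

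On this event, no index above $t$ attains the maximum in round $t$. The auxiliary and true runs therefore agree, and $F(\hat w)\ge-2n\delta=-1/(4n)$. This gives the first term of (19). $\square$

## IV. Extensions to Short Horizons

The term $N^2/T^2$ in (12) arises because the trees of Lemma 4 may be deep. When time is scarcer than bits, we can instead keep one leader at the root of a shortest-path tree. An iteration then takes $O(D+K)$ rounds and sends $O(1)$ vectors per link. Taking $K_*$ of order $\min\{\sqrt T,\,T/D,\,B/\log(NB)\}$ gives, for all $T,B\ge1$,

$$
\mathbb Ef(\hat w)-f(w^*)\le\frac{CNG^2}\lambda\min\Big\{1,\ \frac1T+\frac{D^2}{T^2}+\frac{\log^2(NB)}{B^2}\Big\}. \tag{25}
$$

With $B=\sqrt T\log(NT)$, the right side is at most $CNG^2D/(\lambda T)$.

To compare this with (1), note that the entries of the $t$th power of the mixing matrix are within $\sigma^t$ of $1/N$. Hence $D\le1+\ln N/\ln(1/\sigma)$. Treating the cases $\sigma\le N^{-1/4}$ and $\sigma>N^{-1/4}$ separately gives

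$$
D\le C\Big(1+\frac{\sigma\sqrt N}{1-\sigma}\Big).
$$

So (25) is at least as good as (1) for every $T$, up to an absolute constant, and it uses $p\sqrt T\log(NT)$ bits per link in place of $pT$ real numbers.

## V. Examples

Let $T\ge N^2$. By Theorem 1, the optimal error $O(NG^2/(\lambda T))$ is attained with

$$
B=O\big(\Lambda\sqrt T\log^6T+\log^3N\big).
$$

By Theorem 2, any budget $B\ge1$ that attains this error in all dimensions is $\Omega(\Lambda\sqrt T/\log N)$.

To evaluate $\Lambda$, we use two consequences of (2):

$$
\sum_i\frac1{(N\deg i)^2}\le\Lambda^2\le\max_{1\le|S|\le N/2}\frac{|S|}{N|\partial S|^2}.
$$

Stars, square grids and bounded-degree expanders satisfy $|\partial S|\ge c\sqrt{|S|}$, and the complete graph satisfies $|\partial S|\ge|S|N/2$. In these cases the two bounds agree up to constants. On a circle, one half of the circle gives $\Lambda\ge c$. The table lists the results for $T\ge N^3$.

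| Network | Order of $\Lambda$ | Bits on the busiest link for the optimal rate |
|---|---|---|
| Circle | $1$ | $\tilde\Theta(p\sqrt T)$ |
| Star, square grid, bounded-degree expander | $N^{-1/2}$ | $\tilde\Theta(p\sqrt{T/N})$ |
| Complete graph | $N^{-3/2}$ | $\tilde\Theta(p\sqrt{T/N^3})$ |

The circle and the grid have the same minimum cut but different optimal loads. The grid and the expander have very different spectral gaps but the same optimal load, up to logarithms.

## VI. Conclusion

We replaced the guarantee (1) by a trade-off between oracle calls and bits per link. On every connected graph, in high dimension, and for $T\ge N^2$ and $B\ge C\log^3N$, the minimax error is $\frac{NG^2}\lambda(1/T+\Lambda^2/B^2)$, up to logarithmic factors in the second term.

Unlike the diffusion method of [1], the algorithm needs to know the graph and uses a shared seed. Its budget is a total over the run, not a limit per round. We have not determined the exact logarithmic factors, the smallest dimension in which Theorem 2 holds, or the minimax error for $T<N^2$.
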